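\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\vc}{vc}
\newcommand{\s}{\mathbf{s}}

\title{The Complexity of Best Responses against Simultaneous Maximum Disruption Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the Network Formation Game with Attack and Immunisation of Goyal et al., $n$ players buy links and immunisation, and an adversary then destroys one vulnerable region. \`Alvarez and Messegu\'e showed that a best response against the maximum disruption adversary can be computed in polynomial time when the links of the other players form a connected network. We study the maximum disruption adversary that attacks $k$ regions at once, for any fixed $k$ and any fixed positive prices.

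We give a polynomial time algorithm that finds, in every network, a strategy whose utility is within $O(\sqrt n)$ of a best response. For every $k\ge3$ this is optimal: an error of a small constant times $\sqrt n$ is NP-hard to achieve. For $k=2$, an error of a small constant times $n^{1/3}$ is NP-hard to achieve, even on trees. From the algorithm we deduce that every Nash equilibrium either has only components of bounded size, or is connected and has social welfare $n^2-O(n)$. We also obtain a dynamics that reaches an additive $O(\sqrt n)$-approximate equilibrium from any profile in $O(n^2)$ moves.
\end{abstract}

\section{Introduction}

A network built by selfish agents has to withstand failures that none of them controls. Goyal et al.~\cite{Goyal} model this by adding an adversary to the reachability game of Bala and Goyal~\cite{BG}. Each player buys links at price $\alpha$ and may buy immunisation at price $\beta$. The adversary infects a node, the \emph{seed}, and the infection destroys everything that it can reach through non-immunised nodes. A player earns the expected size of her component in what remains. The \emph{maximum disruption} adversary chooses the seed that minimises the resulting social welfare.

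Two properties make the model attractive: players can compute good strategies efficiently, and the non-trivial equilibria have almost optimal welfare. Both have been established for an adversary with a single seed. Goyal et al.\ name several seeds as a natural extension. Since a real attacker is seldom limited to one point of entry, we ask how much of each property survives when the adversary has $k$ seeds.

\medskip
\noindent
{\bf Related results}.
Friedrich et al.~\cite{Friedrich} compute best responses in polynomial time against the maximum carnage and random attack adversaries. \`Alvarez and Messegu\'e~\cite{AM} do so against maximum disruption when the initial network is connected. They describe the attacked regions as the minimisers of a \emph{delta value}, and run a dynamic program on a tree of cut regions, the \emph{meta-tree}. Regarding welfare, Doubez, Lenzner and Wunderlich~\cite{DLW} improve the bounds of~\cite{Goyal}. For constant prices greater than $1$, they show that equilibria with at least one link and one immunised player have welfare $n^2-O(n)$ under all three adversaries. All these results assume one seed, and we know of no earlier result on this game with more.

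Gutowski et al.~\cite{GJLW} study a related zero-sum game, in which a defender places controllers in a graph and an attacker deletes vertices. They prove that the defender's problem is $\Sigma_2^{\mathsf P}$-complete when the number of deleted vertices is part of the input. Here that number is constant, and the attacker minimises the welfare of the whole population.

\medskip
\noindent
{\bf Our Contribution}.
The \emph{regret} of a strategy is the amount by which its utility falls short of that of a best response. For fixed $k$ and fixed $\alpha,\beta>0$, we determine the order of the regret achievable in polynomial time whenever $k\ge3$.

\begin{enumerate}
\item For every $k$ and every network, regret at most $5k2^{k/2}\sqrt{\alpha n}+\beta$ can be achieved in time $n^{O(k)}$ (Theorem~\ref{thm:alg}).

\item For every $k\ge3$, achieving regret $c_0\sqrt{\alpha n/k}$ is NP-hard, even in connected networks. Here $c_0>0$ is an absolute constant (Theorem~\ref{thm:three}).

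\item For $k=2$, achieving regret $c_1n^{1/3}$ is NP-hard, even when the initial network is a tree. Here $c_1>0$ depends only on $\alpha$ (Theorem~\ref{thm:two}). Together with~\cite{AM}, this shows that exact best responses in connected networks are polynomial time computable if and only if $k=1$, unless $\mathrm P=\mathrm{NP}$.

\item For every $k$, a Nash equilibrium either has only components of bounded size, or is connected and has welfare $n^2-O(n)$ (Theorem~\ref{thm:welfare}). This extends the maximum disruption bound of~\cite{DLW} to any fixed number of seeds, with non-triviality replaced by the presence of a component above a constant size.
\end{enumerate}

In addition, players who use the algorithm and keep a link to the first player who moved reach an additive $O(\sqrt n)$-approximate equilibrium in $O(n^2)$ moves (Corollary~\ref{cor:dyn}).

The upper bound rests on two ideas. First, no strategy earns more than the square root of the delta value, and a fractional link of about $1/\sqrt n$ to every player nearly secures this amount against \emph{every} attack. Up to $O(\sqrt n)$, an adversary that minimises welfare is thus as harmful as one that aims at the player herself. This turns the problem into a linear program. Second, the program can be rounded with a small additive loss along a depth-first forest, which takes the place of the meta-tree.

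We draw on several known tools. The description of a depth-first tree after vertex failures is due to Kosinas~\cite{Kosinas}. Small sets that meet every large component go back to the detection sets of Kleinberg~\cite{Kleinberg} and of Feige and Mahdian~\cite{FM}. Rounding along a laminar family is used in fault-tolerant facility location~\cite{BSS}, and reductions from vertex cover are used in source location~\cite{IFN}. We prove the versions that we need.

\medskip
\noindent
{\bf Organisation of the paper}.
Section 2 contains the model and two structural lemmas. In Section 3 we present the algorithm and the dynamics. Section 4 proves the lower bounds, and Section 5 deals with the welfare of equilibria.

\section{Best Response Strategies against $k$ Simultaneous Attacks}

Let $N=\{1,\dots,n\}$ be the set of players, let $\alpha,\beta>0$ be rational and let $k\ge1$. A \emph{strategy} of player $v$ is a pair $s_v=(S_v,i_v)$. The set $S_v\subseteq N\setminus\{v\}$ lists the players to whom she buys a link, and $i_v\in\{0,1\}$ tells whether she is immunised. A profile $\s$ defines the undirected graph $G(\s)$ of all the links bought. The components of the subgraph induced by the non-immunised players are the \emph{vulnerable regions}.

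An \emph{attack} is a set $X$ of at most $k$ vulnerable regions, and it deletes the players in them. Let $CC_v(X,\s)$ be the component of $v$ after the attack, which is empty if $v$ is deleted. The \emph{delta value} of $X$ is
\[
\Delta(X,\s)=\sum_{v\in N}|CC_v(X,\s)| .
\]
It equals the sum of the squared sizes of the surviving components, and also the number of ordered pairs of survivors that are connected. In particular, it decreases strictly when more players are deleted.

Let $\Delta(\s)=\min_X\Delta(X,\s)$, and call the minimisers \emph{optimal} attacks. The adversary picks an optimal attack uniformly at random. The \emph{benefit} $b_v(\s)$ is the expectation of $|CC_v(X,\s)|$, the \emph{utility} is
\[
U_v(\s)=b_v(\s)-\alpha|S_v|-\beta i_v ,
\]
and the \emph{social welfare} is $U(\s)=\sum_vU_v(\s)$. Notice that $\sum_vb_v(\s)=\Delta(\s)$. A profile is a \emph{$\delta$-equilibrium} if the strategy of each player has regret at most $\delta$. A Nash equilibrium is a $0$-equilibrium. Theorems~\ref{thm:alg}, \ref{thm:three} and~\ref{thm:two} do not depend on how the adversary breaks ties.

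\subsection{The meta-graph}

The \emph{meta-graph} of a network is the simple graph obtained by contracting each vulnerable region to one vertex. Unlike~\cite{Friedrich,AM}, we leave the immunised players uncontracted. Its vertices are called \emph{meta-nodes}, and the weight $w(z)$ is the number of players in $z$. For a function $x$ on the meta-nodes we write $x(C)=\sum_{z\in C}x(z)$.

Fix a player $u$ and the strategies of all the others. The links bought by the others form the \emph{initial network}. Let $H$ be the meta-graph of the initial network with $u$ removed, and let $P$ be the set of meta-nodes that contain a player who bought a link to $u$.

Suppose that $u$ plays $(S,1)$. Then the attacks are the sets $X$ of at most $k$ vulnerable meta-nodes of $H$, whatever $S$ is. We write $c(X,S)$ for the size of the component of $u$ after $X$, we write $\Delta(X,S)$ for the delta value of $X$, and we put $\Delta(S)=\min_X\Delta(X,S)$. A component $C$ of $H-X$ is \emph{reached} if it meets $P$ or contains a player of $S$. Then
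\begin{equation}\label{eq:cdelta}
c(X,S)=1+\sum_{C\text{ reached}}w(C),\qquad
\Delta(X,S)=c(X,S)^2+\sum_{C\text{ not reached}}w(C)^2 .
\end{equation}
These quantities also bound the benefit of $u$ when she is vulnerable.

\begin{lemma}\label{lem:ceiling}
Let $\s$ be the profile in which $u$ plays $(S,i)$. Then $\Delta(\s)\le\Delta(S)$. Moreover, there is an attack $X$ in $H$ with $\Delta(X,S)=\Delta(S)$ and
\[
b_u(\s)\le c(X,S)\le\sqrt{\Delta(S)} .
\]
\end{lemma}

\begin{proof}
The last inequality follows from \eqref{eq:cdelta}, and the rest is immediate if $i=1$. Let $i=0$. Every vulnerable meta-node of $H$ lies inside a vulnerable region of $G(\s)$. So the players deleted by an attack in $H$ can all be deleted by one attack on $G(\s)$, and $\Delta(\s)\le\Delta(S)$.

An optimal attack on $G(\s)$ that deletes $u$ gives her nothing. One that spares $u$ consists of meta-nodes of $H$. It is then an attack $X$ in $H$ with $\Delta(X,S)=\Delta(\s)\le\Delta(S)$, and it gives her $c(X,S)$. Hence we may take the minimiser of $\Delta(\cdot,S)$ with the largest $c(X,S)$.
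\end{proof}

\subsection{The components left by an attack}

In this subsection $H$ may be any graph with positive vertex weights of total at most $n$. Fix a depth-first spanning forest $T$ of $H$. We write $T(v)$ for the set of descendants of $v$, including $v$, and call such a set a \emph{subtree}. Its \emph{boundary} is the set of vertices outside it that have a neighbour in it. Since $T$ is depth-first, the boundary of $T(v)$ consists of proper ancestors of $v$. It includes the parent of $v$, if there is one.

\begin{lemma}[cf.~\cite{Kosinas}]\label{lem:dfs}
Let $X\subseteq V(H)$ with $|X|\le k$.
\begin{itemize}
\item[(i)] All but at most $k$ of the subtrees with boundary inside $X$ are components of $H-X$.
\item[(ii)] All but at most $k$ of the components of $H-X$ are subtrees with boundary inside $X$.
\end{itemize}
\end{lemma}

\begin{proof}
Call $v$ a \emph{head} if it is a root or its parent is in $X$. Suppose that $v$ is a head and $T(v)$ meets $X$, and let $z$ be a vertex of $T(v)\cap X$ of least depth. Then $v$ is the first head on the path that climbs from $z$ to the root, starting with $z$ itself. So $z$ determines $v$, and there are at most $k$ such heads.

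(i) If the boundary of $T(v)$ lies inside $X$, then $v$ is a head. If in addition $T(v)$ avoids $X$, then it is a component of $H-X$.

(ii) Let $v$ be a vertex of least depth in a component $C$. Then $v$ is a head. Since $C$ is connected and contains no proper ancestor of $v$, we have $C\subseteq T(v)$. If $T(v)$ avoids $X$, then $C=T(v)$, and its boundary lies inside $X$. Distinct components give distinct heads.
\end{proof}

\begin{lemma}[cf.~\cite{Kleinberg,FM}]\label{lem:net}
For every $\sigma>0$ one can compute in polynomial time a set $R\subseteq V(H)$ with $|R|\le(k+1)n/\sigma$ and the following property. Whenever $|X|\le k$, every component of $H-X$ that avoids $R$ has weight less than $k\sigma$.
\end{lemma}

\begin{proof}
From any forest of weight at most $n$ we can delete at most $n/\sigma$ vertices so that every remaining tree has weight less than $\sigma$. To do so, root the trees, and repeatedly take a deepest vertex whose current subtree has weight at least $\sigma$, delete it and set its subtree aside.

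For $j=0,\dots,k$, let $H_j=H-(R_0\cup\dots\cup R_{j-1})$. Let $F_j$ consist of a spanning tree of each component of $H_j$, and let $R_j$ be the set that the above procedure deletes from $F_j$. Put $R=R_0\cup\dots\cup R_k$.

The sets $R_j$ are disjoint, so one of them, say $R_j$, avoids $X$. Let $C$ be a component of $H-X$ that avoids $R$. It is covered by the trees of $F_j-R_j$. If every tree that meets $C$ also meets $X$, there are at most $k$ of them and $w(C)<k\sigma$. Otherwise some tree $K$ meets $C$ and avoids $X$, so $K\subseteq C$. A neighbour of $K$ in $F_j$ would lie in $R_j$, hence outside $X$, hence in $C$, which is impossible. Thus $K$ is a whole component of $H_j$. It follows that $C=K$ and $w(C)<\sigma$.
\end{proof}

\section{Computing a Near-Best Response in Polynomial Time}

We return to the meta-graph $H$ of the player $u$. By Lemma~\ref{lem:ceiling}, no strategy gives her a utility larger than
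\[
U^*=\max_{S}\Big(\sqrt{\Delta(S)}-\alpha|S|\Big).
\]
We will find a strategy that comes close to $U^*$ under every attack, optimal or not.

\subsection{Fractional strategies}

\begin{definition}
A \emph{fractional strategy} is a function $x:V(H)\to\mathbb R_{\ge0}$. For an attack $X$ we put
\[
c(X,x)=1+\sum_{C}w(C)\min\{1,\;x(C)+|C\cap P|\},
\]
where $C$ ranges over the components of $H-X$. The \emph{value} of $x$ is $\min_Xc(X,x)-\alpha\,x(V(H))$.
\end{definition}

A fractional strategy of maximum value is found by a linear program of size $n^{O(k)}$. It has a variable for each meta-node, one for each term $\min\{\cdot,\cdot\}$, and one for the minimum over $X$.

\begin{proposition}\label{prop:lp}
Some fractional strategy has value at least $U^*-\sqrt{\alpha n}$.
\end{proposition}

\begin{proof}
Let $S$ attain $U^*$ and let $\rho=2\sqrt{\alpha n}$. Define $x(z)=|S\cap z|+w(z)/\rho$, so that $x(V(H))\le|S|+n/\rho$.

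Fix an attack $X$, and consider the components of $H-X$ that are not reached under $S$. Let $p$ be the total weight of those of weight at least $\rho$, and let $q$ be the sum of the squared weights of the others. Each of these components satisfies $x(C)=w(C)/\rho$. Using $q/\rho+\rho/4\ge\sqrt q$ and then \eqref{eq:cdelta}, we obtain
\[
c(X,x)=c(X,S)+p+\frac q\rho\ \ge\ c(X,S)+p+\sqrt q-\frac\rho4\ \ge\ \sqrt{\Delta(X,S)}-\frac\rho4 .
\]
Hence the value of $x$ is at least $U^*-\rho/4-\alpha n/\rho=U^*-\sqrt{\alpha n}$.
\end{proof}

\subsection{Rounding along the depth-first forest}

The next proposition rounds $x$ for all attacks at once, and does not increase the number of links.

\begin{proposition}\label{prop:round}
Let $Q\subseteq V(H)$ and $\tau>0$. Suppose that, whenever $|X|\le k$, every component of $H-X$ that avoids $Q$ has weight at most $\tau$. Given a rational fractional strategy $x$, one can compute in polynomial time a set $Z\subseteq V(H)$ with $|Z|\le x(V(H))$ such that, whenever $|X|\le k$,
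\[
\sum_{C\cap(Z\cup Q)\ne\emptyset}w(C)\ \ge\ \sum_Cw(C)\min\{1,\;x(C)+|C\cap Q|\}-2^{k+1}\tau .
\]
In both sums $C$ is a component of $H-X$.
\end{proposition}

\begin{proof}
For $|Y|\le k$, let the \emph{group} $\mathcal G_Y$ consist of the subtrees that avoid $Q$ and have boundary exactly $Y$. At most $n$ groups are non-empty. The members of $\mathcal G_Y$ are components of $H-Y$, so they are disjoint and have weight at most $\tau$. Their top vertices are all children of the deepest vertex of $Y$, or all roots if $Y=\emptyset$. Therefore:
\begin{itemize}
\item[$(*)$] If a subtree properly contains one member of a group, then it properly contains all of them.
\end{itemize}

Call a member $C$ \emph{full} if $x(C)\ge1$, and \emph{partial} otherwise. Let $\mu_Y$ be the sum of $x(C)$ over the partial members of $\mathcal G_Y$. In each group, \emph{mark} all the full members and the $\lfloor\mu_Y\rfloor$ partial members of largest weight. Let $Z$ consist of the top vertices of the inclusion-minimal marked subtrees. Every marked subtree then meets $Z$.

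\medskip
\noindent\emph{The size of $Z$.} Let $\mathcal F$ consist of the minimal marked subtrees that are full, together with all the partial members of the groups with $\mu_Y\ge1$. By the marking rule, $|Z|\le\sum_{C\in\mathcal F}x(C)$. So it is enough to show that the sets in $\mathcal F$ are disjoint.

Two subtrees are either disjoint or nested, so suppose that $C\subsetneq C'$ are both in $\mathcal F$. The group of $C$ has a marked member, and its members have total $x$-value at least $1$. By $(*)$ they all lie properly inside $C'$. So $C'$ is neither partial nor a minimal marked subtree, a contradiction.

\medskip
\noindent\emph{The loss.} For a set $C$, let $\varphi(C)=w(C)\min\{1,x(C)\}$ if $C$ avoids $Z$, and $\varphi(C)=w(C)\min\{1,x(C)\}-w(C)$ otherwise. We claim that $\varphi$ sums to at most $\tau$ over each group. Full members contribute $0$. Over the partial members, the numbers $x(C)$ are less than $1$ and add up to less than $\lfloor\mu_Y\rfloor+1$. Hence $\sum w(C)x(C)$ is at most the total weight of the $\lfloor\mu_Y\rfloor+1$ heaviest ones. The first $\lfloor\mu_Y\rfloor$ of these meet $Z$, which proves the claim.

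Now fix $X$. Components that meet $Q$ contribute equally to the two sums in the statement. So we have to bound the sum of $\varphi$ over the components of $H-X$ that avoid $Q$. By Lemma~\ref{lem:dfs}, this family is obtained from $\bigcup_{Y\subseteq X}\mathcal G_Y$ by removing at most $k$ sets and adding at most $k$ sets. Each of these sets has $|\varphi|\le\tau$. The sum is therefore at most $(2^k+2k)\tau\le2^{k+1}\tau$.
\end{proof}

\subsection{The algorithm}

For the rest of the paper we write
\[
\varepsilon=5k\,2^{k/2}\sqrt{\alpha n}+\beta .
\]

\begin{theorem}\label{thm:alg}
Given $u$ and arbitrary strategies of the other players, one can compute a set $S^*$ such that
\[
c(X,S^*)-\alpha|S^*|-\beta\ \ge\ U^*-\varepsilon\qquad\text{for every attack }X .
\]
In particular, $(S^*,1)$ has regret at most $\varepsilon$. The running time is $n^{O(k)}$ times a polynomial in the encoding length of $\alpha$.
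\end{theorem}

\begin{proof}
Let $\sigma=2^{-k/2}\sqrt{\alpha n}$. Comparisons with $\sigma$ can be made exactly by squaring. The algorithm has four steps.
\begin{enumerate}
\item Compute a fractional strategy $x$ of maximum value.
\item Compute the set $R$ of Lemma~\ref{lem:net}.
\item Apply Proposition~\ref{prop:round} with $Q=P\cup R$ and $\tau=k\sigma$ to obtain $Z$.
\item Let $S^*$ contain one player from each meta-node of $Z\cup R$.
\end{enumerate}
Since $P\subseteq Q$, every attack satisfies $c(X,S^*)\ge c(X,x)-2^{k+1}k\sigma$. Also $|S^*|\le x(V(H))+(k+1)n/\sigma$. By Proposition~\ref{prop:lp},
\begin{align*}
c(X,S^*)-\alpha|S^*|&\ge U^*-\sqrt{\alpha n}-2^{k+1}k\sigma-\frac{(k+1)\alpha n}{\sigma}\\
&=U^*-\big(1+(3k+1)2^{k/2}\big)\sqrt{\alpha n}\ \ge\ U^*-5k2^{k/2}\sqrt{\alpha n}. \qedhere
\end{align*}
\end{proof}

Exact best response dynamics can cycle in this game~\cite{Goyal}. Because the guarantee of Theorem~\ref{thm:alg} holds for every attack, a player can add a link to $S^*$ and lose at most $\alpha$ of it. We use this freedom to force convergence.

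Starting from any profile, players are activated one at a time, in any order. The first player who changes her strategy becomes the \emph{anchor} $h$. An activated player $u$ computes $S^*$, and adds $h$ to it if the anchor exists and $h\neq u$. She moves to this set of links, with immunisation, if doing so raises her utility by at least $1$.

\begin{corollary}\label{cor:dyn}
This dynamics makes $O((1+\alpha)n^2)$ moves. When no player would move, the profile is an $(\varepsilon+\alpha+1)$-equilibrium.
\end{corollary}

\begin{proof}
Adding a link decreases no $c(X,\cdot)$, so the strategy that a player considers has regret at most $\varepsilon+\alpha$. This proves the second claim.

After the first move, let $\Phi=b_h(\s)-\alpha\sum_v|S_v|$, which lies in $[-\alpha n^2,n]$. A player who has already moved is immunised, and is equal or adjacent to the immunised player $h$. Her benefit thus equals $b_h$ both before and after each of her later moves. Such a move raises $\Phi$ by exactly her gain, which is at least $1$. There are at most $n$ other moves, and each lowers $\Phi$ by at most $(1+\alpha)n$.
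\end{proof}

\section{Lower Bounds on the Regret}

In this section $k$, $\alpha$ and $\beta$ are fixed. A \emph{block} is a set of immunised players joined in a star, and the vulnerable regions that we build are also stars. Two such sets are \emph{adjacent} if one link joins them. All links of the initial network are bought by players other than $u$. We assume that the parameter $m$ of each instance exceeds a suitable constant, since smaller instances can be solved by exhaustive search.

\subsection{Three or more seeds}

Minimum vertex cover is APX-hard on cubic graphs~\cite{AK}, and a cubic graph $\Gamma$ on $m$ vertices has cover number $\vc(\Gamma)\ge m/2$. Hence there is $\gamma\in(0,1)$ for which it is NP-hard to find a cover of size at most $\vc(\Gamma)+\gamma m$.

Let $\Gamma^*$ be obtained by subdividing each edge of $\Gamma$ twice. It has $4m$ vertices, and $\vc(\Gamma^*)=\vc(\Gamma)+3m/2$. Any cover of $\Gamma^*$ yields in polynomial time a cover of $\Gamma$ with at least $3m/2$ fewer vertices. Indeed, it contains a new vertex on each subdivided edge, and it contains both new vertices if it contains neither end. So it is NP-hard to find a cover of $\Gamma^*$ of size at most $\vc(\Gamma^*)+\gamma m$.

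We partition the edges of $\Gamma^*$ into \emph{junctions}. At each original vertex $v$, two of the three edges form a junction $J_v$, and the third forms a junction $J'_v$. The middle edge of each subdivided edge $e$ forms a junction $J_e$. Every vertex of $\Gamma^*$ is incident with exactly two junctions, and two junctions share at most one vertex.

\medskip
\noindent\textbf{The network.} Let $W=\lceil12\alpha m\rceil$. Besides $u$, the network contains the following.
\begin{itemize}
\item A block for each vertex of $\Gamma^*$, of size $2W$ for original vertices and $W$ for new ones.
\item A block for each junction, of size $5W$ for $J_e$ and $4W$ for $J_v$ and $J'_v$.
\item Three \emph{connectors} for each junction. A connector is a vulnerable player with two neighbours, one of them in the block of the junction. One connector leads to the block of each vertex of the junction. If the junction has only two vertices, the third connector leads to $u$.
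\item Three \emph{decoys}, which are vulnerable regions of size $2W$ adjacent to $u$.
\end{itemize}
Let $n_0$ be the number of players so far, so that $20mW\le n_0\le40mW$. Finally we add $k-3$ \emph{large} vulnerable regions of size $2n_0$, each adjacent to $u$. The network is connected, and $n\le2kn_0\le1040\,k\alpha m^2$.

Three \emph{routes} leave each junction. A route is either a connector leading to $u$, or a sequence connector, vertex block, connector leading to another junction. Distinct routes are disjoint.

\begin{lemma}\label{lem:routes}
If a set of at least two junctions is connected by routes, then at least four routes leave it.
\end{lemma}

\begin{proof}
If the routes inside a set of $j\ge2$ junctions form a tree, then $3j-2(j-1)\ge4$ routes leave it. Otherwise they contain a cycle. As $\Gamma$ is simple, the cycle passes through at least three junctions $J_e$, and each has a route to $u$. It also passes through $J_v$ or $J'_v$ for some $v$. If the set contains $J'_v$, the route from $J'_v$ to $u$ is a fourth one. If not, the route from $J_v$ to $J'_v$ is a fourth one.
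\end{proof}

\begin{lemma}\label{lem:complete3}
A best response has utility at least $n_0-6W-6-\alpha\vc(\Gamma^*)-\beta$.
\end{lemma}

\begin{proof}
Let $u$ immunise and buy a link into the block of each vertex of a minimum cover. An attack that spares a large region has delta value at least $4n_0^2$, whereas deleting all of them leaves at most $n_0^2$. So an optimal attack consists of the large regions and three connectors or decoys. We show that at most $6W+6$ of the first $n_0$ players are then missing from the component of $u$.

Suppose that no junction block is separated from $u$. Then only the attacked regions are missing, together with any vertex block whose two connectors are both attacked. This is at most $2W$ players per seed.

Suppose instead that a junction block is separated from $u$. The junctions in its component are connected by routes, and every route leaving them contains a seed. By Lemma~\ref{lem:routes} there is just one such junction, and each of its routes contains exactly one seed. No other junction has these three routes, so no other is separated from $u$. The missing players are thus in the block of this junction, in the blocks of its vertices outside the cover, or among at most six connectors. Since its edges are covered, these blocks have total size at most $4W+2W$ for $J_v$ and $J'_v$, and at most $5W+W$ for $J_e$.
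\end{proof}

\begin{theorem}\label{thm:three}
There is an absolute constant $c_0>0$ such that, for all fixed $k\ge3$ and $\alpha,\beta>0$, it is NP-hard to compute a strategy of regret at most $c_0\sqrt{\alpha n/k}$, even if the initial network is connected.
\end{theorem}

\begin{proof}
Take $c_0=\gamma/66$, so that $c_0\sqrt{\alpha n/k}\le\alpha\gamma m/2$. Let $(S,i)$ have at most this regret. By Lemma~\ref{lem:complete3}, and since $m$ is large, its utility is at least
\begin{equation}\label{eq:util3}
n_0-6W-\alpha\vc(\Gamma^*)-\alpha\gamma m\ \ge\ n_0-6W-5\alpha m\ >\ n_0-\tfrac{13}2W .
\end{equation}

We map the links of $S$ to vertices of $\Gamma^*$. A link into a vertex block is mapped to that vertex. A link into the block or a connector of a junction is mapped to a vertex incident with all the edges of that junction. The remaining links are ignored. Let $K$ be the image, so that $|K|\le|S|$.

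Suppose that $K$ misses an edge $ab$, which lies in a junction $J$. Then no link of $S$ enters the blocks of $a$, $b$ or $J$, or the connectors of $J$. Attack the large regions, the connectors that join $a$ and $b$ to their other junctions, and the connector of $J$ that leads to neither $a$ nor $b$. Whatever the type of $J$, this cuts off a component with $7W+2$ players. As $n_0\ge80W$,
\[
\Delta(S)\le(n_0-7W)^2+(8W)^2\le\big(n_0-\tfrac{13}2W\big)^2 .
\]
By Lemma~\ref{lem:ceiling} this contradicts \eqref{eq:util3}. So $K$ is a cover.

Attacking the large regions and the decoys shows that $\sqrt{\Delta(S)}\le n_0-6W$. So the utility of $(S,i)$ is at most $n_0-6W-\alpha|S|$. Comparing with \eqref{eq:util3} gives $|K|\le\vc(\Gamma^*)+\gamma m$.
\end{proof}

\subsection{Two seeds}

With two seeds we exploit the quadratic form of the delta value. Two cuts in unrelated parts of a tree interact through the product of their sizes, and this lets the adversary test whether two numbers add up to zero.

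By a theorem of H\aa stad~\cite{Hastad}, given a satisfiable formula with $m$ clauses of three literals each, it is NP-hard to find an assignment that satisfies more than $0.9m$ clauses. Let the variables be $x_1,\dots,x_\nu$, with $\nu\le3m$. Give the literal $x_j$ the \emph{code} $3j$, and its negation the code $-3j$. Put
\[
r=\lceil18+3\alpha\rceil m,\qquad L=1000\,mr,\qquad n=10\,mL,\qquad M=n-2L,
\]
and define $q(t)=2M(r+t)+2r^2$. We have $L^2/125\le Mr\le L^2/100$, and $r^2\le M/4$ for large $m$. Every code satisfies $|t|\le r/2$, so $Mr\le q(t)\le4Mr$.

By Lagrange's theorem, $q(t)$ is a sum of at most four squares of positive integers, which we find by exhaustive search. These integers add up to at most $2\sqrt{q(t)}\le2L/5$. The largest of them is at least $\sqrt{q(t)}/2\ge L/25$.

\medskip
\noindent\textbf{The network.} It is a tree with the following parts.
\begin{itemize}
\item For each clause there is a vulnerable \emph{clause player} adjacent to $u$, with one \emph{branch} for each of its literals.
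\item The branch of a literal with code $t$ starts with an immunised player, the \emph{port}, adjacent to the clause player. The port is adjacent to a vulnerable \emph{literal region}. This region is adjacent to at most four blocks, whose squared sizes add up to $q(t)$. The size of the region is chosen so that, together with these blocks, it has $L+t$ players.
\item There is a path $u,d_1,y,d_2,Y$. The \emph{decoys} $d_1$ and $d_2$ are vulnerable regions of size $L-r-1$, while $y$ and $Y$ are blocks of sizes $2$ and $2L$.
\item One more block adjacent to $u$ brings the number of players to $n$.
\end{itemize}

Given a link set $S$, we call a branch \emph{free} if it contains no player of $S$. We say that an attack $X$ \emph{costs} $n-c(X,S)$. Optimal attacks consist of exactly two regions.

Assume that $S$ has a link into $Y$. For a single region $a$, let $L+t_a$ be the cost of $\{a\}$. Let $q_a$ be the sum of the squared sizes of the components that $\{a\}$ separates from $u$, and put $e_a=q_a-q(t_a)$. Two regions $a,b$ are \emph{independent} unless they are the two decoys, or a clause player and one of her own literal regions. Independent regions affect disjoint sets of players, and their costs add up. So
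\begin{equation}\label{eq:pair}
\Delta(\{a,b\},S)=(M-t_a-t_b)^2+q_a+q_b=(M+2r)^2+e_a+e_b+(t_a+t_b)^2 .
\end{equation}
We need the following values.
\begin{itemize}
\item[(a)] For the literal region of a free branch with code $t$, we have $t_a=t$ and $e_a=0$.
\item[(b)] For a decoy, $t_a=-r-1$ and $q_a=0$, so $e_a=2M-2r^2>4$.
\item[(c)] For a clause player with exactly one free branch, of code $t$, we have $t_a=t+2$ and $q_a=(L+t+1)^2\ge L^2/2$. Since $q(t+2)\le8Mr\le0.08L^2$, again $e_a>4$.
\item[(d)] If $S$ has no link into $y$, then $\{d_1,d_2\}$ costs $2L-2r$ and has delta value $(M+2r)^2+4$.
\end{itemize}

\begin{lemma}\label{lem:complete2}
If the formula is satisfiable, then a best response has utility at least $M+2r-\alpha(2m+1)-\beta$.
\end{lemma}

\begin{proof}
Fix a satisfying assignment and choose a true literal in each clause. Let $u$ immunise, link into $Y$, and link into the largest block of each of the $2m$ branches that were not chosen. We show that an optimal attack costs at most $2L-2r$.

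This bound holds for $\{d_1,d_2\}$, and for a clause player together with the literal region of her free branch. Now take an attack that includes the literal region of a linked branch. This region alone costs at most $L+r-L/25$. The other region alone costs at most $L+r+2$, and together they cut off at most one additional player, a port. The total is at most $2L-2r$, because $L/25\ge4r+3$.

Every other attack consists of two independent regions of types (a), (b) or (c). If both are of type (a), their literals are true, so $t_a+t_b$ is a non-zero multiple of $3$. Otherwise $e_a+e_b>4$. In both cases \eqref{eq:pair} exceeds the delta value in (d), and the attack is not optimal.
\end{proof}

\begin{theorem}\label{thm:two}
Let $k=2$ and fix $\alpha,\beta>0$. There is $c_1=c_1(\alpha)>0$ such that it is NP-hard to compute a strategy of regret at most $c_1n^{1/3}$, even if the initial network is a tree.
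\end{theorem}

\begin{proof}
Since $n=10^4\lceil18+3\alpha\rceil m^3$, we can choose $c_1$ with $c_1n^{1/3}\le\alpha m/20$. Let the formula be satisfiable, and let $(S,i)$ have regret at most $\alpha m/20$.

Attacking both decoys shows that $\sqrt{\Delta(S)}\le M+2r+2$, which bounds the benefit of $u$. By Lemma~\ref{lem:complete2}, for large $m$, it follows that $|S|<2.1m$. The same lemma and $r\ge3\alpha m$ show that the benefit exceeds $M+r$. By Lemma~\ref{lem:ceiling} there is an attack $X$ with
\[
\Delta(X,S)=\Delta(S)\qquad\text{and}\qquad c(X,S)>M+r .
\]

In particular $\Delta(S)>M^2$. An attack whose cost lies between $5L/2$ and $8L$ would have delta value at most $(M-L/2)^2+64L^2<M^2$, so there is no such attack. Considering $\{d_2\}$, we see that $S$ has a link into $Y$. Considering a clause player together with $d_1$, we see that no clause has two free branches. As $|S|<2.1m$, more than $0.9m$ clauses have a free branch. It remains to show that no two free branches carry complementary literals, since we can then make all their literals true.

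Suppose that two do. By \eqref{eq:pair} and (a), $\Delta(X,S)=\Delta(S)\le(M+2r)^2$. Hence $X$ costs at least $2L-2r$. Moreover, the components that $X$ separates from $u$ have squared sizes adding up to less than
\[
(M+2r)^2-(M+r)^2\le3Mr\le0.03L^2 .
\]

It follows that $X$ contains no clause player. Indeed, if such a player has a free branch whose literal region is not in $X$, then that branch is a separated component of size at least $L-r$, which is too large. In all other cases $X$ costs at most $L+r+3$, which is too small.

So $X$ consists of literal regions and decoys. Let $S_0\subseteq S$ consist of a single link into $Y$. Under $S_0$ all branches are free. By \eqref{eq:pair}, (a), (b) and (d), we have $\Delta(X,S_0)\ge(M+2r)^2$. Equality holds only for two complementary literal regions, and then $c(X,S_0)=M$.

Passing from $S_0$ to $S$ can only merge components with that of $u$, and every merge increases the delta value. Since $\Delta(X,S)\le(M+2r)^2$, equality holds above and no merge occurs. Thus $c(X,S)=M$, contradicting $c(X,S)>M+r$.
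\end{proof}

\section{Social Welfare at Equilibrium}

Theorem~\ref{thm:alg} shows that every player can almost secure $\sqrt{\Delta(\s)}$. On the other hand, the average benefit is $\Delta(\s)/n$. These two quantities are close only when $\Delta(\s)$ is very small or very large. In this section $G'$ is the meta-graph of the whole network $G(\s)$.

\subsection{Approximate equilibria}

We first bound the number of links, adapting the argument of Goyal et al.~\cite{Goyal} for one seed. We use a theorem of Mader~\cite{Mader}: a finite simple graph of minimum degree $d\ge1$ has an edge whose ends are joined by $d$ internally disjoint paths, counting the edge itself.

\begin{lemma}\label{lem:sparse}
In a $\delta$-equilibrium at most $(k+1)n+\delta n/\alpha$ links are bought.
\end{lemma}

\begin{proof}
Among the links bought, choose a minimal set $E_0$ that gives the same vulnerable regions as $G(\s)$ and the same components after every attack. A player can drop all her links outside $E_0$ without changing her benefit, so she has at most $\delta/\alpha$ of them.

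By minimality, $E_0$ forms a tree inside each region and has at most one link between any two meta-nodes. Furthermore, in the meta-graph of $E_0$, the ends of an edge are never joined by $k+1$ other internally disjoint paths. Otherwise one of these paths would survive every attack that spares both ends, and the edge could be removed.

By Mader's theorem, every subgraph of this meta-graph has a vertex of degree at most $k+1$. If there are $n'$ meta-nodes, then $|E_0|\le(k+1)n'+(n-n')\le(k+1)n$.
\end{proof}

\begin{proposition}\label{prop:zeroone}
Let $\s$ be a $\delta$-equilibrium, $D=\sqrt{\Delta(\s)}$ and $\eta=\varepsilon+\delta$. Then $D\le2\eta$ or $D\ge n-2\eta$. In particular, for fixed $k,\alpha,\beta$ and $\delta=O(\sqrt n)$, the social welfare is either at most $O(n)$ or at least $n^2-O(n^{3/2})$.
\end{proposition}

\begin{proof}
For each player $u$, Lemma~\ref{lem:ceiling} gives $U^*\ge D-\alpha|S_u|$. By Theorem~\ref{thm:alg},
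\[
b_u(\s)-\alpha|S_u|+\delta\ \ge\ D-\alpha|S_u|-\varepsilon ,
\]
so $b_u(\s)\ge D-\eta$. Adding over $u$ gives $D^2\ge n(D-\eta)$, that is,
\begin{equation}\label{eq:quad}
D(n-D)\le n\eta .
\end{equation}
One of the factors on the left is at least $n/2$, so the other is at most $2\eta$. The welfare is $D^2$ minus the total expenditure, which is $O((1+\delta)n)$ by Lemma~\ref{lem:sparse}.
\end{proof}

\subsection{Nash equilibria}

For exact equilibria both alternatives can be sharpened. We say that $u$ \emph{reinforces} with a set $R$ of meta-nodes of $G'$ if she immunises, keeps her links, and buys a link into each member of $R$ that does not contain her. Her additional expenditure is at most $\alpha|R|+\beta$.

Every vulnerable region of the new network lies inside an old one. So for each new attack there is an old attack $X$ such that the new component of $u$ contains all the components of $G'-X$ that meet $R$.

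\begin{theorem}\label{thm:welfare}
For all $k\ge1$ and $\alpha,\beta>0$ there is a constant $C$ such that every Nash equilibrium $\s$ satisfies one of the following:
\begin{itemize}
\item[(i)] $G(\s)$ is connected and $U(\s)\ge n^2-Cn$;
\item[(ii)] every component of $G(\s)$ has at most $C$ players.
\end{itemize}
\end{theorem}

\begin{proof}
By enlarging $C$ we may assume that $n$ is large, and in particular that $4\varepsilon\le n/2$. We follow the two cases of Proposition~\ref{prop:zeroone} with $\delta=0$.

\medskip
\noindent\emph{Case 1: $D\ge n-2\varepsilon$.} Let $X$ be any attack and let $g$ be the size of the largest component that it leaves. From $D^2\le\Delta(X,\s)\le gn$ we get $g\ge n-4\varepsilon\ge n/2$. Hence $D^2\le g^2+(n-g)^2\le g^2+16\varepsilon^2$. As $D\ge n/2$, this gives $g\ge D-32\varepsilon^2/n$.

Apply Lemma~\ref{lem:net} to $G'$ with $\sigma=n/(2k)$. It gives a set $R$ of at most $2k(k+1)$ meta-nodes that meets the largest component after every attack. No player gains by reinforcing with $R$. So every $u$ has $b_u(\s)\ge D-\eta'$, where
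\[
\eta'=32\varepsilon^2/n+2k(k+1)\alpha+\beta=O(1).
\]
Then \eqref{eq:quad} holds with $\eta'$ in place of $\eta$, and so $D\ge n-2\eta'$. Every benefit now exceeds $n/2$, so $G(\s)$ is connected. By Lemma~\ref{lem:sparse}, $U(\s)\ge n^2-(4\eta'+(k+1)\alpha+\beta)n$.

\medskip
\noindent\emph{Case 2: $D\le2\varepsilon$.} Here $\Delta(\s)\le C_0n$ for a constant $C_0$, so some player $u$ has $b_u(\s)\le C_0$. Fix an integer $B>C_0+(k+1)\alpha+\beta$. This player cannot secure benefit $B$ by reinforcing with at most $k+1$ meta-nodes. Since an attack meets at most $k$ disjoint sets, we deduce:
\begin{itemize}
\item[$(\dagger)$] $G'$ has no $k+1$ disjoint connected sets, each of weight at least $B$.
\end{itemize}
Let $d(z)=w(z)+\deg_{G'}(z)$, let $K=(k+2)B+k$, and let $Z=\{z: d(z)\ge K\}$.

First, $Z$ is an attack. If $Z$ had $k+1$ elements, each would have weight at least $B$ or degree above $(k+1)B+k$. We could greedily give each one of the second kind $B$ neighbours of its own, outside these $k+1$ elements, against $(\dagger)$. If some $z\in Z$ were immunised, reinforcing with $z$ would secure $d(z)-k\ge B$.

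Second, every component of $G'-Z$ has weight at most $K_1=kK^{2B+2}$. Its weights and degrees are less than $K$, so a heavier component would have more than $kK^{2B+1}$ meta-nodes. It would then contain $k+1$ meta-nodes at pairwise distance greater than $2B$ in $G'-Z$. The balls of radius $B$ around them would contradict $(\dagger)$.

Third, every $z\in Z$ has $d(z)\le K_2=kK_1^2+2k+\beta$. Suppose not, and let $X$ be an attack that spares $z$. We use the notation $\Delta(\cdot,\s)$ for sets of any number of regions. The set $X$ meets at most $k$ components of $G'-Z$, so $\Delta(X\cup Z,\s)\ge\Delta(Z,\s)-kK_1^2$. Restoring $z$ connects a player of $z$ to at least $d(z)-2k$ players, and all these pairs are new. Therefore
\[
\Delta(X,\s)\ \ge\ \Delta\big((X\cup Z)\setminus\{z\},\s\big)\ \ge\ \Delta(Z,\s)-kK_1^2+d(z)-2k\ >\ \Delta(Z,\s).
\]
So every optimal attack contains $z$. Its players have benefit $0$, and hence buy no links. Thus $z$ is a single player with utility $0$, all of whose neighbours are immunised. By immunising she would obtain at least $d(z)-\beta>0$, a contradiction.

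It follows that every component of $G(\s)$ has at most $K_1+kK_2(1+K_1)$ players.
\end{proof}

Both alternatives occur. For $n\ge\alpha+\beta+1$, the star in which everybody is immunised and the leaves buy the links is a Nash equilibrium. For $\alpha\ge1$ and large $n$, so is the empty network without immunisation.

Some questions remain open. For two seeds, our bounds place the regret achievable in polynomial time between $n^{1/3}$ and $\sqrt n$, and we do not know its exact order. For $k\ge3$ the dependence on $n$ is tight, but the dependence on $k$ is not. Finally, Proposition~\ref{prop:zeroone} applies to the outcome of the dynamics in Corollary~\ref{cor:dyn}, but we have not determined which initial profiles lead to the alternative with high welfare.

\end{document}
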